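\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,times}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\HMP}{\textsc{Hypergraph-MP}}
\newcommand{\HMC}{\textsc{Hypergraph-MC}}
\newcommand{\TR}{\textsc{Threshold-Rounding}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}
\title{Hypergraph Multiway Partition and Cut:\\
A Short Analysis of Threshold Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chekuri and Ene proved that hypergraph multiway partition can be
approximated within $1.5-1/k$, and hypergraph multiway cut within
$\min\{2(1-1/k),H_\Delta\}$, when there are $k$ terminals and
hyperedges have at most $\Delta$ vertices. We give a short,
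self-contained proof of these bounds, for the same relaxations, from a
single rounding algorithm. In the partition problem, a count of the
pieces of a hyperedge replaces submodular uncrossing. In the cut
problem, reflecting the threshold reduces the bound $2(1-1/k)$ to the
probability that one random point lies in one interval. The analysis
also sharpens $H_\Delta$ to $H_\Delta-1/k$.
\end{abstract}

\section{Introduction}
This paper concerns two ways of charging for a partition of a
hypergraph among terminals. The input is a hypergraph
$(V,\mathcal{E})$ with weights $w(e)\ge 0$ and distinct terminals
$s_1,\ldots,s_k\in V$, where $k\ge2$. A solution is a partition
$(A_1,\ldots,A_k)$ of $V$ with $s_i\in A_i$; the indices $i$ are
called \emph{labels}. A set \emph{splits} a hyperedge $e$ if it meets
$e$ without containing it. Let $p(e)$ be the number of parts that
split $e$, and say that $e$ is \emph{cut} if $p(e)>0$.

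\head{Hypergraph Multiway Partition} (\HMP). Minimize
$\sum_e w(e)p(e)$.

\head{Hypergraph Multiway Cut} (\HMC). Minimize the total weight of
the cut hyperedges. Equivalently, separate the terminals by deleting
hyperedges of least total weight.

\head{The relaxations:} A \emph{fractional allocation} $x$ consists of
numbers $x(v,i)\ge0$ with $\sum_i x(v,i)=1$ for every $v$ and
$x(s_i,i)=1$ for every $i$. For a hyperedge $e$, put
\[
a_i(e)=\min_{v\in e}x(v,i),\qquad b_i(e)=\max_{v\in e}x(v,i),
\]
\[
L(e)=\sum_{i=1}^k\bigl(b_i(e)-a_i(e)\bigr),\qquad
d(e)=1-\sum_{i=1}^k a_i(e).
\]
When $x$ is integral, $L(e)=p(e)$ and $d(e)$ is the indicator that $e$
is cut. This gives the following relaxations.
\begin{center}
\fbox{\begin{tabular}{ll}
\HMP: & minimize $\sum_e w(e)L(e)$ over fractional allocations\\[2pt]
\HMC: & minimize $\sum_e w(e)d(e)$ over fractional allocations
\end{tabular}}
\end{center}
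Both are linear programs of polynomial size: treat $a_i(e)$ and
$b_i(e)$ as variables subject to $a_i(e)\le x(v,i)\le b_i(e)$ for
$v\in e$. They coincide with the Lov\'asz-extension relaxations of
Chekuri and Ene \cite{CE11a}; see Appendix~\ref{app:lovasz}.

\subsection{Earlier proofs}
\head{The partition problem:} C\u{a}linescu, Karloff and Rabani
\cite{CKR00} obtained the ratio $1.5-1/k$ for graphs, using a random
threshold and a random order of the labels. Their analysis subdivides
edges, and this step does not carry over to hypergraphs. Chekuri and
Ene \cite{CE11a} instead make the threshold sets disjoint by an
iterative uncrossing procedure, which relies on the symmetry and
submodularity of the hypergraph cut function. They then bound the cost
of the uncovered vertices separately. They state, without giving a
proof, that the rounding of \cite{CKR00} achieves the same ratio.
Their later algorithm for symmetric submodular functions \cite{CE11b}
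also uncrosses.

\head{The cut problem:} In \cite{CE11a} the bound $H_\Delta$ comes
from the rounding of \cite{CKR00}. The bound $2(1-1/k)$ comes from a
reduction to node-weighted multiway cut and the half-integrality
theorem of Garg, Vazirani and Yannakakis \cite{GVY04}. Ene, Vondr\'ak
and Wu \cite{EVW13} proved $2(1-1/k)$ for all non-negative submodular
functions, through a longer chain of inequalities. The simplest
earlier proof known to us is that of Chekuri and Madan \cite{CM16},
for the distance relaxation of the node-weighted problem. It tracks
the intervals of the two nearest terminals and computes the cut
probability separately according to whether the second interval is
empty.

\subsection{Overview of Results and Techniques}
We prove the two results announced in the abstract of \cite{CE11a}.
The results of that paper on monotone allocation and on labeling are
separate, and we do not treat them. Let $\Delta=\max_e|e|$ and
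$H_m=1+1/2+\cdots+1/m$.

\begin{theorem}\label{thm:main}
There are polynomial-time randomized algorithms whose expected cost is
within the following factors of the optimum of the relaxation:
\begin{itemize}
\item $1.5-1/k$ for \HMP;
\item $\min\{2(1-1/k),\,H_\Delta-1/k\}$ for \HMC.
\end{itemize}
In particular, these factors bound the integrality gaps. The factors
$1.5-1/k$ and $2(1-1/k)$ are also achieved deterministically.
\end{theorem}

\head{What is new in the analysis:} All three bounds start from one
count. If $N$ threshold sets split $e$ before some label takes all
that remains of it, then $p(e)\le\min\{N+1,2N\}$. When some threshold
set contains $e$, the random order halves $N$ in expectation, and this
pays for the factor $2$. Thus \HMP\ needs neither uncrossing nor
submodularity. For \HMC\ we replace the threshold $\theta$ by
$1-\theta$, in the analysis only, when a particular label comes last.
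Every way of cutting $e$ then puts the threshold in the same interval,
and $2(1-1/k)$ is simply the maximum density of the reflected
threshold.

\head{What is borrowed:} The algorithm is that of \cite{CKR00}. With
thresholds above $1/2$ it is the half-rounding of \cite{CE11a}, in the
form used in \cite{EVW13}. From \cite{CE11a} we take the idea of
attaching an interval to each label and sorting the intervals by right
endpoint. The inequalities in Lemma~\ref{lem:lengths} also appear
there; we read all three off one matrix. Our proof of the harmonic
bound is the argument of \cite{CE11a}, itself inspired by \cite{WS11},
with a shorter final step.

\head{Other Related Work:} Better ratios are known for graphs, where
$1.2787$ has been reached \cite{BHPZ26}, and for \HMP\ on $3$-uniform
hypergraphs, where $4/3$ is known \cite{EN14}. Under the Unique Games
Conjecture, $2(1-1/k)$ is optimal for \HMC\ \cite{EVW13}. Veldt
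\cite{Veldt23} uses a random threshold and a random order for
edge-colored clustering, which reduces to \HMC. Chekuri and Ene
\cite{CE11a,CE11b} asked whether a random order can replace uncrossing
for every symmetric submodular function. Appendix~\ref{app:sym} shows
that it can. The proof of Theorem~\ref{thm:main} uses neither
appendix.

\section{Rounding a Fractional Allocation}\label{sec:rounding}
The algorithm takes a fractional allocation $x$ and a threshold
$\theta\in[0,1)$.

\begin{center}
\fbox{\begin{tabular}{l}
\underline{\textbf{\TR}}\\[2pt]
\quad $B_i\leftarrow\{v \mid x(v,i)>\theta\}$ for each label $i$\\
\quad put the labels in a uniformly random order, independent of $\theta$\\
\quad for each label $i$ except the last, in this order\\
\quad\qquad $A_i\leftarrow$ the vertices of $B_i$ that are still unassigned\\
\quad give all remaining vertices to the last label
\end{tabular}}
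\end{center}

\noindent
The output is feasible, because $s_i$ lies in $B_i$ and in no other
$B_j$.

Fix a hyperedge $e$, and write $a_i,b_i,L,d$ for
$a_i(e),b_i(e),L(e),d(e)$. The set $B_i$ meets $e$ iff $\theta<b_i$,
and contains $e$ iff $\theta<a_i$. So it splits $e$ iff $\theta$ lies
in the interval $I_i=[a_i,b_i)$, whose length we denote by $\ell_i$.
For the analysis of $e$, number the labels so that
$b_1\ge b_2\ge\cdots\ge b_k$. Then
\begin{equation}\label{eq:nested}
\text{if $B_i$ meets $e$, so do $B_1,\ldots,B_{i-1}$.}
\end{equation}
The words ``first'', ``last'', ``earlier'' and ``precedes'' always
refer to the random order.

\begin{lemma}\label{lem:lengths}
For every $i$ we have $\ell_i\le d$ and $\ell_i\le L/2$. Moreover,
$L\le|e|\,d$.
\end{lemma}
\begin{proof}
Consider the non-negative matrix with entries $x(v,i)-a_i$, with a row
for each $v\in e$. Every row sums to $d$, and column $i$ has minimum
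$0$ and maximum $\ell_i$. Hence $\ell_i\le d$, and $L=\sum_i\ell_i$ is
at most the sum $|e|\,d$ of all entries. A row with a zero in column
$i$ shows that $d\le L-\ell_i$, so $2\ell_i\le L$.
\end{proof}

Call a label $i$ \emph{active} if $B_i$ splits $e$, $i$ is not last,
and no earlier label $j$ has $B_j\supseteq e$. Let $N$ be the number
of active labels.

\begin{lemma}\label{lem:count}
$p(e)\le\min\{N+1,\,2N\}$. In particular, $e$ is cut only if some
label is active.
\end{lemma}
\begin{proof}
Let $j$ be the first label that is last or has $B_j\supseteq e$. Each
vertex of $e$ goes to $j$ or to an earlier label, and an earlier label
whose set meets $e$ is active. So $e$ meets at most $N+1$ parts. If
$N=0$ then $p(e)=0$, and otherwise $p(e)\le N+1\le2N$.
\end{proof}

\subsection{A $(1.5-1/k)$-approximation for \HMP}

\begin{theorem}\label{thm:mp}
If $\theta$ is uniform in $[0,1)$, then $\Ex[p(e)]\le(1.5-1/k)\,L$.
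\end{theorem}
\begin{proof}
Condition on the last label being $r$, and let $t$ be the
lowest-numbered label other than $r$. Fix $\theta$, and let $S$ be the
number of labels $i\ne r$ with $\theta\in I_i$. Only these labels can
be active. We apply Lemma~\ref{lem:count}.
\begin{itemize}
\item If $B_t$ misses $e$, then $S=0$ by \eqref{eq:nested}, so
$p(e)=0$.
\item If $B_t$ splits $e$, that is, if $\theta\in I_t$, then
$p(e)\le N+1\le S+1$.
\item If $B_t$ contains $e$, then each of the $S$ labels is active
only if it precedes $t$, which has probability $1/2$. So
$\Ex[p(e)\mid r,\theta]\le2\,\Ex[N\mid r,\theta]\le S$.
\end{itemize}
Averaging over $\theta$ and using $\ell_t\le L/2$,
\[
\Ex[p(e)\mid r]\;\le\;\Ex[S\mid r]+\Pr[\theta\in I_t]
\;=\;(L-\ell_r)+\ell_t\;\le\;1.5\,L-\ell_r .
\]
Since $r$ is uniform, the mean of $\ell_r$ is $L/k$.
\end{proof}

\subsection{Two bounds for \HMC}

\begin{theorem}\label{thm:half}
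If $\theta$ is uniform in $[1/2,1)$, then
$\Pr[e\text{ is cut}]\le2(1-1/k)\,d$.
\end{theorem}
\begin{proof}
Let $\tau=1-\theta$ if label $1$ is last, and $\tau=\theta$ otherwise.
The density of $\tau$ is $2(1-1/k)$ on $(1/2,1)$ and $2/k\le2(1-1/k)$
on $(0,1/2)$. Since $\ell_1\le d$, it suffices to show that
$\tau\in I_1$ whenever some label $i$ is active. If $i=1$, then label
$1$ is not last and $\tau=\theta\in I_1$. If $i\neq1$, any
$v\in e\cap B_i$ gives
\[
a_1\le x(v,1)\le1-x(v,i)<1-\theta\le\theta<b_i\le b_1,
\]
so $I_1$ contains both $\theta$ and $1-\theta$.
\end{proof}

\begin{theorem}\label{thm:harmonic}
If $\theta$ is uniform in $[0,1)$, then
$\Pr[e\text{ is cut}]\le(H_{|e|}-1/k)\,d$.
\end{theorem}
\begin{proof}
Suppose that $e$ is cut, and let $i$ be the first active label. Then
$\theta\in I_i$ and $i$ is not last. No earlier set meets $e$, so by
\eqref{eq:nested} the label $i$ precedes $1,\ldots,i-1$. As the order
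is independent of $\theta$, we get
$\Pr[e\text{ is cut}]\le\sum_i c_i\ell_i$, where $c_1=1-1/k$ and
$c_i=1/i$ for all $i\ge2$. The $c_i$ are non-increasing, so with
$m=|e|$ Lemma~\ref{lem:lengths} gives
\[
\sum_{i=1}^k c_i\ell_i
= c_mL+\sum_{i=1}^k(c_i-c_m)\ell_i
\le c_m\,m\,d+\sum_{i=1}^m(c_i-c_m)\,d
=(H_m-1/k)\,d.\qedhere
\]
\end{proof}

\noindent
For $|e|=2$ this is the bound $1.5-1/k$ of \cite{CKR00}. It also shows
that the tightness of $H_{|e|}$ asserted in \cite{CE11a} can hold only
in the limit $k\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Round an optimal solution $x$ of the relaxation, and sum the bound of
Theorem~\ref{thm:mp}, \ref{thm:half} or \ref{thm:harmonic} over the
hyperedges with weights $w(e)$. For \HMC, choose the range of $\theta$
that has the better guarantee.

Theorems~\ref{thm:mp} and~\ref{thm:half} use only that the last label
is uniform and that, given it, any two other labels appear in either
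order with probability $1/2$. So $2k$ orders suffice: choose the last
label, and list the others in a fixed order or its reverse. The sets
$B_i$ change only when $\theta$ passes one of the values $x(v,i)$.
Hence we can try all the choices and keep the cheapest partition.
\end{proof}

\appendix

\section{Relation to the Lov\'asz extension}\label{app:lovasz}
For $f:2^V\to\mathbb{R}$ and $\by\in[0,1]^V$, let
$\hat f(\by)=\int_0^1f(\{v\mid y_v>\theta\})\,d\theta$. The relaxation
in \cite{CE11a} minimizes $\sum_i\hat f(\bx_i)$ over fractional
allocations, where $\bx_i=(x(v,i))_{v\in V}$.

For \HMP, $f(A)$ is the weight of the hyperedges that $A$ splits. A
hyperedge $e$ then contributes $w(e)\sum_i\ell_i=w(e)L(e)$. For \HMC,
a vertex $u_e$ is fixed in each $e$, and $f(A)$ is the weight of the
hyperedges with $u_e\in A$ and $e\not\subseteq A$. The contribution of
$e$ is then $w(e)\sum_i(x(u_e,i)-a_i)=w(e)d(e)$. So both objectives
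agree with ours.

\section{Symmetric submodular functions}\label{app:sym}
Let $f$ be submodular and symmetric, meaning that $f(A)=f(V-A)$ for
all $A$. The ratio below is stated in \cite{CE11b} for an algorithm
that uncrosses. We show that \TR, which never evaluates $f$, attains
it too.

\begin{theorem}\label{thm:sym}
If $f\ge0$ and $\theta$ is uniform in $[0,1)$, then
$\Ex\bigl[\sum_if(A_i)\bigr]\le(1.5-1/k)\sum_i\hat f(\bx_i)$.
\end{theorem}

\noindent
The new step is the next lemma. It pairs an order with its reverse, as
was done for graphs in \cite{CKR00}.

\begin{lemma}\label{lem:reverse}
For any sets $B_1,\ldots,B_m\subseteq V$,
\[
\sum_{i}f\Bigl(B_i-\bigcup_{h<i}B_h\Bigr)
+\sum_{i}f\Bigl(B_i-\bigcup_{h>i}B_h\Bigr)\le2\sum_{i}f(B_i).
\]
\end{lemma}
\begin{proof}
Submodularity applied to $X$ and $V-Y$, together with symmetry, gives
$f(X-Y)+f(Y-X)\le f(X)+f(Y)$. Let $C_{i,j}$ be $B_i$ with every $B_h$
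removed for which $h\ne i$ and $h$ lies between $i$ and $j$ inclusive.
Thus $C_{i,i}=B_i$. For $i<j$, the sets $X=C_{i,j-1}$ and
$Y=C_{j,i+1}$ satisfy $X-Y=C_{i,j}$ and $Y-X=C_{j,i}$. Hence
\[
\bigl(f(C_{i,j})-f(C_{i,j-1})\bigr)
+\bigl(f(C_{j,i})-f(C_{j,i+1})\bigr)\le0 .
\]
The sum over all $i<j$ telescopes to
$\sum_i\bigl(f(C_{i,m})-f(B_i)\bigr)
+\sum_j\bigl(f(C_{j,1})-f(B_j)\bigr)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Since $f(\emptyset)\ge0$ and $1.5-1/k\ge1$, we may subtract a constant
and assume that $f(\emptyset)=0$. Let $F=\sum_i\hat f(\bx_i)$, and
condition on the last label $r$. An order of the other labels is as
likely as its reverse, so Lemma~\ref{lem:reverse} gives
$\Ex[\sum_{i\ne r}f(A_i)\mid r]\le F-\hat f(\bx_r)$. The mean of the
right side over $r$ is $(1-1/k)F$.

It remains to show that $\Ex[f(A_r)\mid r]\le F/2$. We use the
argument of \cite[Section~2]{EVW13} with one label set aside; say
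$r=k$. Write $\vee$ and $\wedge$ for coordinatewise maximum and
minimum. Let $\bz_j=\bx_1\vee\cdots\vee\bx_j$, let $\bz=\bz_{k-1}$,
and let $\by_j=\bz_{j-1}\wedge\bx_j$ for $2\le j<k$. Then
$\bz_j+\by_j=\bz_{j-1}+\bx_j$, and submodularity at each threshold
gives $\hat f(\bz_j)+\hat f(\by_j)\le\hat f(\bz_{j-1})+\hat f(\bx_j)$.
Summing over $j$,
\[
\bx_k+\sum_j\by_j=\one-\bz
\qquad\text{and}\qquad
\hat f(\bz)+\hat f(\bx_k)+\sum_j\hat f(\by_j)\le F.
\]
The Lov\'asz extension of a submodular function is convex
\cite{Lovasz83}. Here it is also positively homogeneous, and hence
subadditive. Therefore $\hat f(\bz)+\hat f(\one-\bz)\le F$. Since
$A_k=V-\{v\mid z_v>\theta\}$ and $f$ is symmetric, both terms on the
left equal $\Ex[f(A_k)\mid r=k]$.
\end{proof}

\end{document}
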